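# Characterizing group robustness of large-margin linear classifiers under noisy labels using affine hulls

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that relies on a spurious cue fails on a minority group, and under label noise these failures resemble mislabeled samples. We determine when the two can be told apart efficiently. The clean label comes from a multiclass linear classifier with margin $\gamma$, and the input distribution on the unit ball of $\mathbb R^d$ is arbitrary. Each observed label is drawn from a fixed, known, finite menu of noise laws, where the choice of law is hidden and may depend on the input in any way.

If no mixture of one class's laws lies in the affine hull of another class's laws, a kernel perceptron reaches clean error $\epsilon$ in time $(1/\gamma)^{O(\log(1/\gamma))}\mathrm{poly}(d,1/\epsilon)$ without group labels. Otherwise, every statistical query learner needs cost $\exp(\Omega(\gamma^{-1/2}))$ to guarantee worst-group accuracy above $0.51$ on groups of mass $\Omega(\gamma^{1/4})$. More generally, for every menu we characterize the sets of noise groups that can be learned together. The quasi-polynomial bound is optimal for statistical query learners, already for one four-class confusion matrix.

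## 1 Introduction

Empirical risk minimization can be accurate on average and inaccurate on a small group. A common reason is a spurious cue, such as an image background, that predicts the label for most samples. Methods such as Just Train Twice (Liu et al., 2021) respond by emphasizing the samples that a first model gets wrong.

Noisy labels undermine this remedy, because a correct model also disagrees with mislabeled samples. Oh et al. (2022) therefore proposed ENtropy-based Debiasing (END), which selects samples by predictive uncertainty. For independent binary features and a constant flip rate, they prove that uncertain samples tend to lack the spurious cue. Their theorem concerns the selected samples and does not bound the error of the final model. Moreover, the noise can itself depend on the hidden group (Jo et al., 2026).

This leaves the question behind END open: **under which label noise can an efficient learner separate its own mistakes from the annotator's?** We answer it for large-margin linear classifiers and every known finite menu of noise laws, with lower bounds in the statistical query (SQ) model. The answer depends on the directions in which the noise can vary, rather than on its size.

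Our contributions are the following. All constants may depend on the menu.

1. We attach a subspace, the *blind spot*, to each class. A set of noise groups is learnable in quasi-polynomial time if no blind spot contains two of them from different classes. Otherwise its SQ cost is $\exp(\gamma^{-\Omega(1)})$.
2. We give one perceptron that covers all the learnable cases. It never estimates the noise law of a sample. It runs in polynomial time when the classes admit *confident* linear scores, a stronger form of margin.
3. We show that, under the ordinary margin, the quasi-polynomial bound cannot be improved in general for SQ learners.

## 2 Related works

**Noisy label robustness: individual noise models.** A known invertible confusion matrix can be undone by correcting the loss or the update (Natarajan et al., 2013; Louche & Ralaivola, 2015). For singular matrices, Diakonikolas et al. (2025) prove superpolynomial SQ lower bounds for multiclass linear classifiers without a margin assumption. For input-dependent uniform noise, Ghosh et al. (2017) give conditions under which global minimizers of symmetric losses are correct, but no efficient way to find them.

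For binary Massart noise, the flip rate varies arbitrarily below a bound $\eta$. Noisy-label error $\eta+\epsilon$ is then efficiently achievable (Diakonikolas et al., 2019; Chandrasekaran et al., 2024), while vanishing clean error is SQ-hard (Chen et al., 2020; Diakonikolas & Kane, 2022). Each of these works treats particular noise models. We know of no earlier criterion that decides all finite menus.

**Group robustness: selecting samples.** Group DRO (Sagawa et al., 2020) uses group labels. Just Train Twice and END replace them with a score from an identification model. We keep this two-stage outline, but cancel the noise in expectation instead of selecting samples.

**Techniques: approximation and Fourier analysis.** Our upper bound uses the perceptron argument of Novikoff (1962). Noise-corrected perceptron updates go back to Bylander (1994). The kernel construction uses the polynomials of Newman (1964), following Beigel et al. (1995), Klivans & Servedio (2008) and Beygelzimer et al. (2019). Our lower bounds use the pattern matrices of Sherstov (2011) and the idea of hiding low-degree Fourier coefficients by a choice of distribution (Feldman, 2011).

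## 3 Preliminary: worst-group error and noise menus

There are $c\ge2$ classes and a finite alphabet $\mathcal Y$ of observed labels. A **noise menu** lists, for each class $z\in[c]$, a finite nonempty set $P_z\subset\mathbb R^{\mathcal Y}$ of probability vectors, called *laws*. A **type**, or noise group, is a pair $(z,p)$ with $p\in P_z$.

A sample is generated by drawing $(\mathbf x,z,p)$ from an arbitrary distribution with $\|\mathbf x\|\le1$ and $p\in P_z$, and then drawing $y\sim p$. The learner knows the menu and observes only $(\mathbf x,y)$. The label law at a given input can thus be any mixture of $P_z$.

The distribution has **margin** $\gamma\in(0,1]$ if there are vectors $\mathbf w_1,\dots,\mathbf w_c$ of norm at most one such that, almost surely,
$$(\mathbf w_z-\mathbf w_j)\cdot\mathbf x\ge\gamma\qquad\text{for all }j\ne z.$$
For a set $T$ of types, define
$$\mathrm{err}_T(h)=\mathbb P[h(\mathbf x)\ne z\text{ and }(z,p)\in T].$$
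If $\mathrm{err}_T(h)\le\alpha\epsilon$, then every subpopulation of mass at least $\alpha$ whose types lie in $T$ has clean error at most $\epsilon$. This covers groups defined by any hidden spurious attribute.

An **SQ learner** (Kearns, 1998) adaptively chooses functions $\chi(\mathbf x,y)\in[-1,1]$ and receives their means up to an error $\tau\le1$. Its **cost** is the number of queries divided by $\tau^2$. It may be randomized and may output any classifier. The model includes training any architecture on approximate means of bounded gradients, with sample weights based on loss or on uncertainty.

## 4 Group robustness under noisy labels via blind spots

Suppose that the noise of a majority class can vary in some direction. Small variations in that direction may cancel the statistical trace of a minority. Once hidden, that minority can vary its own noise to hide another one. The next definition collects the laws reached in this way.

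**Definition 1 (Blind spot).** A linear subspace $A\subseteq\mathbb R^{\mathcal Y}$ is *closed* if the following holds for every class $j$: whenever a combination of laws of $P_j$ with strictly positive coefficients lies in $A$, each of these laws lies in $A$. Intersections of closed subspaces are closed. The *blind spot* $A_k$ is the smallest closed subspace containing $P_k$.

**Definition 2 (Resolvable set).** A set $T$ of types is *resolvable* if, for every $k$, all types $(z,p)\in T$ with $p\in A_k$ have the same class.

**Theorem 1.** *For every menu there is a constant $C$ such that the following holds for every resolvable $T$ and every distribution with margin $\gamma$. Given $\gamma$ and*
$$n\ge C\,(2/\gamma)^{C\log(2/\gamma)}\,\epsilon^{-2}\log(2/\delta)$$
*samples, the algorithm of Section 5 uses $\mathrm{poly}(n,d)$ arithmetic operations and returns $h$ with $\mathrm{err}_T(h)\le\epsilon$, with probability at least $1-\delta$.*

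**Theorem 2.** *Suppose $T$ is not resolvable. Then there are an integer $1\le K\le|\mathcal Y|+1$, a constant $\kappa>0$ and two types in $T$ with the following property. For all small $\gamma$ and every SQ learner of cost at most $\exp(\kappa\gamma^{-1/(2K)})$, there are a margin-$\gamma$ distribution in dimension $O(1/\gamma)$ and valid query answers such that:*

- *each of the two types has mass at least $\kappa\gamma^{1/4}$;*
- *the smaller of the learner's clean accuracies on the two types has expectation at most $0.51$.*

*If $T$ contains all types, one can take $K=1$.*

When every group matters, the criterion has a simple form.

**Corollary 1 (Affine hull criterion).** *The set of all types is resolvable if and only if*
$$\mathrm{aff}(P_i)\cap\mathrm{conv}(P_j)=\varnothing\qquad\text{for all }i\ne j.\tag{1}$$
*Thus (1) gives quasi-polynomial learning, and its failure forces SQ cost $\exp(\Omega(\gamma^{-1/2}))$.*

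The label law at an input determines the class exactly when the convex hulls are disjoint. Efficient learning asks for more: one of the two convex hulls is replaced by an affine hull.

Finally, the exponent in Theorem 1 has the right order.

**Theorem 3.** *Let $c=4$, and let $P_z$ consist of row $z$ of*
$$\frac1{100}\begin{pmatrix}39&35&23&3\\27&31&27&15\\15&27&31&27\\3&23&35&39\end{pmatrix}.$$
*This menu satisfies (1). There is $\kappa>0$ such that, for all small $\gamma$, every SQ learner of cost at most $(1/\gamma)^{\kappa\log(1/\gamma)}$ has expected worst-group accuracy at most $0.51$ for some margin-$\gamma$ distribution in dimension $O(1/\gamma)$ and some valid query answers. The groups are two of the classes, each of mass at least $\kappa\gamma^{3/8}$.*

The proofs are in Appendix A.

## 5 Witness based debiasing

**Overview.** An identification model learns to name a blind spot that contains the hidden law of a sample. The debiased model then converts blind spots into classes.

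### 5.1 Identification model

**Witnesses.** For $i\ne j$, a *witness* is a function $\phi_{ij}:\mathcal Y\to\mathbb R$ with
$$\langle\phi_{ij},p\rangle=0\ \text{ for }p\in A_i,\qquad\langle\phi_{ij},p\rangle\ge1\ \text{ for }p\in P_j\setminus A_i.\tag{2}$$
Witnesses exist for every menu and can be found by linear programming (Lemma 1). Let $L\ge1$ bound their absolute values.

**The update.** Fix a feature map $\Phi$ into the unit ball of a Hilbert space, and start from $W_1=0$. On the $t$-th sample $(\mathbf x,y)$:

1. Compute $F=W_t\Phi(\mathbf x)\in\mathbb R^c$. Let $i=i_t(\mathbf x)$ be the first index maximizing $|F_i|$.
2. Set $o_j=F_j/F_i$, with $o_j=0$ if $F=0$.
3. Set $W_{t+1}=W_t+u\otimes\Phi(\mathbf x)$, where
$$u_j=\phi_{ij}(y)\quad(j\ne i),\qquad u_i=-\sum_{j\ne i}o_j\,\phi_{ij}(y).\tag{3}$$

If $i$ is the true class, the update has mean zero under every law of that class. So the noise on a correctly classified majority causes no drift. The coordinate $u_i$ makes the update orthogonal to the current scores, which keeps the weights small.

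### 5.2 Debiased model

For a resolvable $T$, let $\pi(i)$ be the common class of the types of $T$ whose laws lie in $A_i$. If there are none, choose $\pi(i)$ arbitrarily. The final classifier $h(\mathbf x)$ is the plurality vote of $\pi(i_1(\mathbf x)),\dots,\pi(i_n(\mathbf x))$.

We say that the distribution has **confident scores of norm $B$** if some $W^*$ of Frobenius norm at most $B$ gives scores $F^*=W^*\Phi(\mathbf x)$ with
$$F^*_z\ge1+cL\sum_{j\ne z}|F^*_j|\qquad\text{almost surely.}\tag{4}$$

**Proposition 1.** *If $T$ is resolvable and (4) holds, then with probability at least $1-\delta$,*
$$\mathrm{err}_T(h)\le\frac{2cLB\,\big(1+\sqrt{2\ln(1/\delta)}\big)}{\sqrt n}.$$

The hard distributions of Theorem 2 satisfy (4) with $\Phi(\mathbf x)=\mathbf x$ and $B=1/\gamma$. So for distributions with confident linear scores, resolvability separates polynomial time from SQ cost $\exp(B^{\Omega(1)})$. For an ordinary margin, a polynomial kernel supplies (4) (Lemma 3).

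## 6 Examples

**One confusion matrix.** Condition (1) says only that the rows are distinct. The matrix may be singular, and the true label need not be the most likely one.

**A confusion matrix for each hidden group.** Suppose that each sample is labeled through one of $G$ known $c\times c$ matrices, selected by an unknown rule. Mixtures of this kind are the part-dependent noise of Xia et al. (2020). For almost every choice of matrices:

- If $2G\le c$, then $P_i\cup P_j$ is linearly independent, so (1) holds.
- If $G\ge c$, then $P_i$ spans $\mathbb R^c$, so (1) fails, however close the matrices are to the identity.

**Guessing at an input-dependent rate.** Let $P_z=\{e_z,\mathbf 1/c\}$, and let $T$ consist of the clean types $(z,e_z)$. For $c\ge3$, the subspace $\mathrm{span}(e_k,\mathbf 1)$ is closed and contains no other $e_j$. Hence $T$ is resolvable, even though some groups may be labeled entirely at random. For $c=2$, both blind spots equal $\mathbb R^2$ and Theorem 2 applies.

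## 7 Discussion

For large-margin linear classifiers and a known finite menu, a linear-algebra test decides between quasi-polynomial learning and SQ cost $\exp(\gamma^{-\Omega(1)})$. When the test fails, no choice of loss or uncertainty score helps a learner that stays within the SQ model.

Three limitations remain. First, the lower bounds do not cover algorithms outside that model. Second, the menu is known, and the exponent in Theorem 1 grows like $c^2\log(cL)$. Third, we do not determine which menus allow polynomial time under the ordinary margin. Invertible confusion matrices do, while the matrix of Theorem 3 does not for SQ learners.

# Appendix

## A Formal theorems and proofs

- A.1 fixes notation.
- A.2 gives two basic lemmas and proves Corollary 1.
- A.3 proves Proposition 1 and Theorem 1.
- A.4 proves Theorem 2.
- A.5 proves Theorem 3.

### A.1 Notations

Constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, depend only on the menu. A function on a Boolean cube has *pure degree above $k$* if its Fourier coefficients vanish on all sets of size at most $k$, including the empty set. For vector-valued functions this is meant coordinatewise. Multiplying by a function of other variables preserves the property.

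A *block* consists of $\ell$ bits $b_i\in\{\pm1\}$, where $\ell\equiv4\pmod 8$ is large. Its *half-sum* is the integer $\zeta=\frac12\sum_ib_i$. For uniform bits, Stirling's formula gives $\mathbb P[\zeta=s]=\Theta(\ell^{-1/2})$ for all integers $|s|\le\sqrt\ell$.

A *chain* of length $K$ is a sequence $(j_r,S_r,q_r)$, $0\le r\le K$, such that:

- $S_r$ is a nonempty subset of $P_{j_r}$;
- $q_r$ is a convex combination of $S_r$ with strictly positive coefficients;
- $q_r\in\mathrm{span}(S_0\cup\dots\cup S_{r-1})$ for $r\ge1$.

The chain *contains* the types $(j_r,p)$ with $p\in S_r$.

### A.2 Basic lemmas

**Lemma 1.** *(a) Witnesses satisfying (2) exist. (b) Any two types with laws in the same blind spot are contained in a chain of length at most $|\mathcal Y|+1$.*

*Proof.* A subspace $A$ is closed exactly when $\mathrm{conv}(P_j\setminus A)\cap A=\varnothing$ for all $j$. Indeed, from a combination violating closedness we can subtract the laws that lie in $A$ and normalize. The converse is immediate.

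(a) Strictly separate the compact convex set $\mathrm{conv}(P_j\setminus A_i)$ from $A_i$. The separating functional vanishes on $A_i$, since $A_i$ is a subspace, and rescaling gives (2). If $P_j\subset A_i$, take $\phi_{ij}=0$.

(b) Start a chain with $S_0=P_k$. While the span $V$ of the sets chosen so far is not closed, append a triple $(j,S,q)$ that violates closedness. Inductively $q\in V\subseteq A_k$, so $S\subset A_k$. Each step raises $\dim V$. After at most $|\mathcal Y|-1$ steps, $V$ is closed and therefore equals $A_k$. Now append the two given types as singleton sets. ∎

Finding a violating triple and finding a witness are both linear programs. So the proof also computes the blind spots and the witnesses.

*Proof of Corollary 1.* A probability vector lies in $\mathrm{span}(P_i)$ exactly when it lies in $\mathrm{aff}(P_i)$. Under (1), $\mathrm{span}(P_i)$ is therefore closed and contains no law of another class, so the set of all types is resolvable.

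If (1) fails, a strictly positive convex combination of some $S\subseteq P_j$ lies in $\mathrm{span}(P_i)$. Then $S\subset A_i$, so the set of all types is not resolvable. In this case $P_i$ and $S$ form a chain of length one containing types of different classes. The complexity statements are Theorems 1 and 2. ∎

Both lower bounds use the following construction. For each type $g$, let $\lambda_g:\{\pm1\}^N\to[0,\infty)$ be given, with $\sum_g\lambda_g\le C_0$ pointwise. Put
$$f=\sum_{(z,p)}\lambda_{(z,p)}\,p.$$
Assume that $f-q$ has pure degree above $k$ for some probability vector $q$. In particular $\mathbb E\sum_g\lambda_g=1$.

A *secret* is a pair $(v,\sigma)\in[m]^N\times\{\pm1\}^N$. For $\xi\in\{\pm1\}^{N\times m}$, put $b_i=\sigma_i\xi_{i,v_i}$. Draw $(\xi,g)$ with probability $2^{-Nm}\lambda_g(b)$, and use the unit vector
$$\mathbf x=\frac{(1,\xi)\otimes(1,\xi)}{Nm+1}$$
as the input. If $\zeta$ is the half-sum of a block of $b$, then
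$$1,\ \zeta,\ \zeta^2\ \text{ are linear functions of }\mathbf x\text{ of norm }O(Nm\ell).\tag{5}$$
This holds because $\zeta$ is a linear function of $\xi$ of norm $\sqrt\ell/2$.

**Lemma 2.** *Fix two types of positive mass and different classes. For every SQ learner there are a secret and valid answers for which the smaller of its two accuracies has expectation at most*
$$\tfrac12+\mathrm{cost}\cdot|\mathcal Y|^2C_0^2\,m^{-k}.$$

*Proof.* Choose the secret uniformly. In the *reference distribution*, $\xi$ is uniform and $y\sim q$ is independent of $\xi$. View a query as a family of functions $\chi_y(\xi)$. Its true mean minus its reference mean is $\sum_y\Delta_y$, where
$$\Delta_y=\sum_{|U|>k}\hat f_y(U)\,\hat\chi_y(U_v)\prod_{i\in U}\sigma_i,\qquad U_v=\{(i,v_i):i\in U\}.$$
For fixed $U$, the set $U_v$ is uniform over $m^{|U|}$ distinct sets. Parseval's identity gives $\mathbb E_v\,\hat\chi_y(U_v)^2\le m^{-|U|}$. Averaging over $\sigma$ removes the cross terms, so $\mathbb E\Delta_y^2\le C_0^2m^{-k}$. The two means therefore differ by more than $\tau$ with probability at most $|\mathcal Y|^2C_0^2m^{-k}/\tau^2$.

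Answer each query with its reference mean when that is valid, and with its true mean otherwise. Fix the learner's coins, and let $h_0$ be its output when all answers are reference means. Neither $h_0$ nor the queries of that run depend on the secret. By a union bound, the actual output differs from $h_0$ with probability at most $\mathrm{cost}\cdot|\mathcal Y|^2C_0^2m^{-k}$.

The mass $\mathbb E\lambda_g$ of a type does not depend on the secret. For fixed $\xi$, the vector $b$ is uniform when $\sigma$ is. Hence the accuracy of $h_0$ on a type of class $z$, averaged over the secret, equals $\mathbb P[h_0=z]$ under uniform $\xi$. For two different classes these probabilities sum to at most one. So the smaller accuracy of $h_0$ has mean at most $1/2$.

Averaging over the coins proves the bound for a random secret, and hence for some fixed secret. ∎

### A.3 Proof of Theorem 1

#### A.3.1 A reduction

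Theorem 1 follows by substituting the next lemma into Proposition 1.

**Lemma 3.** *There is $D=O(c^2\log(cL)\log(2/\gamma))$ such that, for $\Phi(\mathbf x)=\big((1,\mathbf x)/\sqrt2\big)^{\otimes D}$, every margin-$\gamma$ distribution has confident scores of norm $(2/\gamma)^{O(D)}$.*

The algorithm stores $W_t$ as a sum of updates. It needs only the kernel values $((1+\mathbf x\cdot\mathbf x')/2)^D$, so it uses $\mathrm{poly}(n,d)$ operations.

#### A.3.2 Proof of Proposition 1

Since $|o_j|\le1$, the vector in (3) satisfies
$$\|u\|^2\le(c-1)L^2+(c-1)^2L^2\le c^2L^2.$$
Also $\langle u,F\rangle=\sum_{j\ne i}\phi_{ij}(y)(F_j-o_jF_i)=0$ for every label $y$. Each update is thus orthogonal to $W_t$, and
$$\|W_{n+1}\|\le cL\sqrt n.\tag{6}$$

Let $X_t=\langle u,F^*\rangle$ at step $t$, so that $|X_t|\le cLB$. Condition on the past and on $(\mathbf x,z,p)$. This fixes $i$ and the numbers $o_j$.

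- If $p\in A_i$, then $\mathbb Eu=0$ by (2), so $\mathbb EX_t=0$.
- If $p\notin A_i$, then $z\ne i$ because $P_i\subset A_i$. Hence $\mathbb Eu_z=\langle\phi_{iz},p\rangle\ge1$. Every other coordinate of $u$ is at most $cL$ in absolute value, so (4) gives $\mathbb EX_t\ge1$.

Therefore $\mathbb E[X_t\mid\text{past}]\ge\varepsilon_t$, where $\varepsilon_t=\mathbb P[p\notin A_{i_t(\mathbf x)}]$ is computed on a fresh sample. By (6),
$$\sum_tX_t=\langle W_{n+1},W^*\rangle\le cLB\sqrt n.$$
Each $X_t$ lies in an interval of length $2cLB$. The Azuma–Hoeffding inequality gives, with probability at least $1-\delta$,
$$\sum_t\varepsilon_t\le cLB\sqrt n+cLB\sqrt{2n\ln(1/\delta)}.$$

For a sample with type in $T$, vote $t$ is correct whenever $p\in A_{i_t(\mathbf x)}$. A wrong plurality requires at least $n/2$ wrong votes. Markov's inequality gives $\mathrm{err}_T(h)\le\frac2n\sum_t\varepsilon_t$. ∎

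#### A.3.3 Proof of Lemma 3

Put $t_{jk}=(\mathbf w_j-\mathbf w_k)\cdot\mathbf x/2\in[-1,1]$, so that $t_{zk}\ge\gamma/2$ for $k\ne z$. Let $M=\lceil\log_2(2/\gamma)\rceil$. Let $a$ be the least integer with $\rho:=9^{-a}\le1/(2c(1+cL))$. Define
$$R(t)=\prod_{i=0}^{M}(1+2^it)^{2a},\qquad S(t)=R(t)+R(-t).$$
Then $R\ge0$, and $S$ is even with $S\ge1$.

For $t\in[\gamma/2,1]$, some $i\le M$ has $2^it\in[1,2]$. For that $i$ we have $|1-2^it|\le(1+2^it)/3$, and for every other $i$ we have $|1-2^it|\le1+2^it$. Thus $R(-t)\le\rho R(t)$.

Set
$$\Pi=\prod_{k<l}S(t_{kl}),\qquad F_j^*=2\Pi\prod_{k\ne j}\frac{R(t_{jk})}{S(t_{jk})}.$$
The denominators cancel, so each $F_j^*$ is a polynomial in $\mathbf x$. Each ratio lies in $[0,1]$. It is at least $1-\rho$ when $j=z$ and at most $\rho$ when $k=z$. Consequently
$$F_z^*-cL\sum_{j\ne z}|F_j^*|\ge2\Pi\,(1-c\rho-c^2L\rho)\ge1.$$

Expanding the remaining factors $S$ writes $F_j^*/2$ as a sum of at most $2^{c^2}$ products. Each product has exactly $D=a(M+1)c(c-1)$ factors of the form $1\pm2^it_{kl}$. Each factor is a linear function of $(1,\mathbf x)/\sqrt2$ of norm at most $2^{M+1}$. Norms multiply under tensor products, so
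$$\|W^*\|\le\sqrt c\;2^{\,1+c^2+(M+1)D}=(2/\gamma)^{O(D)}.\qquad∎$$

### A.4 Proof of Theorem 2

**Lemma 4.** *On one block there is a function $\psi$ of pure degree above $\ell/4$ such that $\psi=1$ when $\zeta=0$ and $|\psi|\le2/3$ otherwise.*

*Proof.* Let $E=3\ell/4$, which is odd, and let $T_E$ be the Chebyshev polynomial. It is odd, it is bounded by one on $[-1,1]$, and $|T_E'(0)|=E$. Define
$$\psi=(-1)^\zeta\,\frac{T_E(2\zeta/\ell)}{T_E'(0)\cdot2\zeta/\ell}.$$
The ratio is a polynomial of degree $E-1$ with value one at zero. At nonzero half-sums its absolute value is at most $\ell/(2E)=2/3$. Finally $(-1)^\zeta=\prod_ib_i$, so every Fourier set of $\psi$ has size at least $\ell-E+1$. ∎

By Lemma 1, some chain of length $1\le K\le|\mathcal Y|+1$ contains two types of $T$ from different classes. If $T$ contains all types, the proof of Corollary 1 gives such a chain with $K=1$. For $r\ge1$, write
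$$q_r=\sum_{s<r}a_{rs},\qquad a_{rs}\in\mathrm{span}(S_s).$$

**The distribution.** Use $K$ blocks, so $N=K\ell$, and let $m=2$. Block $t$ has half-sum $\zeta_t$, indicator $I_t=\mathbf 1[\zeta_t=0]$, and function $\psi_t$ from Lemma 4. For $0\le u<K$, *region $u$* is the set where $\zeta_1=\dots=\zeta_u=0$ and $\zeta_{u+1}\ne0$. Region $K$ is the set where all half-sums vanish.

For a small constant $\theta>0$, define
$$f=q_0+\sum_{r=1}^K\Bigg[\theta^r\sum_{s<r}a_{rs}\,\psi_{s+1}\prod_{\substack{t\le r\\t\ne s+1}}I_t\;-\;\theta^{r-1}q_{r-1}\,\psi_r\prod_{t<r}I_t\Bigg].$$
Each term after $q_0$ is some $\psi_t$ times a function of the other blocks. Hence $f-q_0$ has pure degree above $\ell/4$.

We evaluate $f$ on region $u$. For $r\le u$, the bracket equals $\theta^rq_r-\theta^{r-1}q_{r-1}$. Together with $q_0$, these brackets telescope to $\theta^uq_u$. In particular $f=\theta^Kq_K$ on region $K$.

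For $u<K$ we have $I_{u+1}=0$. In a bracket with $r>u$, the inner sum then keeps only $s=u$, and the last term survives only if $r=u+1$. Therefore
$$f=\theta^u\Bigg[(1-\psi_{u+1})\,q_u+\psi_{u+1}\sum_{r>u}\theta^{r-u}a_{ru}\prod_{u+1<t\le r}I_t\Bigg].$$
Here $1-\psi_{u+1}\in[1/3,5/3]$, and $q_u$ has strictly positive coefficients on $S_u$. The other terms are combinations of $S_u$ with coefficients $O(\theta)$.

So for $\theta$ small enough, independently of $\ell$, on region $u$ we can write
$$f=\sum_{p\in S_u}\lambda_{(j_u,p)}\,p,$$
with coefficients bounded above and below by positive constants. Set all other coefficients to zero on this region. This is an instance of the construction in A.2 with $C_0=O(1)$, in which region $u$ has class $j_u$. Every type in the chain has mass $\Omega(\ell^{-K/2})$.

**The margin.** Define $H_K=1$. For $r=K-1,\dots,0$, define
$$H_r=\Big(1+cL\,\max_b\sum_{s>r}H_s(b)\Big)\zeta_{r+1}^2,$$
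and let $F_j^*=\sum_{r:\,j_r=j}H_r$. On region $u$ we have $H_r=0$ for $r<u$, and $H_u\ge1+cL\sum_{s>u}H_s$. Thus (4) holds, and the correct score exceeds every other score by at least one.

By induction, the coefficient of $\zeta_{r+1}^2$ is $O(\ell^{2(K-1-r)})$. By (5), $F^*=W^*\mathbf x$ with $\|W^*\|\le C_1\ell^{2K}$ for a constant $C_1$. Choose the largest admissible $\ell$ with $C_1\ell^{2K}\le1/\gamma$. The rows of $\gamma W^*$ then certify margin $\gamma$.

**Conclusion.** We have $\ell=\Theta(\gamma^{-1/(2K)})$. The dimension is $O(\ell^2)=O(1/\gamma)$, and both types have mass $\Omega(\gamma^{1/4})$. Lemma 2 bounds the expected worst-group accuracy by $\frac12+O(\mathrm{cost}\cdot2^{-\ell/4})$. This is at most $0.51$ when $\kappa$ and $\gamma$ are small. ∎

### A.5 Proof of Theorem 3

We need the logarithmic degree bound for an intersection of two majorities, due to Sherstov (2009). We include a short proof of the form used here. Let
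$$J=\lfloor\sqrt\ell\rfloor,\qquad\Gamma=\{(s,t)\in\mathbb Z^2:1\le|s|,|t|\le J\}.$$

**Lemma 5.** *If $k<(\ln J)/20$, no polynomial of degree at most $k$ is negative at the points of $\Gamma$ with $s,t>0$ and positive at all other points of $\Gamma$.*

*Proof.* Let $Q=\sum_\alpha Q_\alpha s^{\alpha_1}t^{\alpha_2}$ be nonzero. For its nonzero coefficients, put $g_\alpha(\beta)=\ln|Q_\alpha|+\alpha\cdot\beta$, and let $g=\max_\alpha g_\alpha$.

On each axis-parallel line, $g$ is convex and piecewise linear with integer slopes in $[0,k]$. So it has at most $k$ breakpoints there. The points of $[0,\ln J]^2$ within distance five of a breakpoint on their horizontal or vertical line form a fraction at most $20k/\ln J<1$ of the square. Choose $\beta$ outside this set, and let $\alpha$ attain the maximum at $\beta$.

On each segment from $\beta-5e_i$ to $\beta+5e_i$, the function $g$ is affine, and hence equals $g_\alpha$. Comparing values at the endpoints gives
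$$g_\alpha(\beta)-g_{\alpha'}(\beta)\ge5\|\alpha-\alpha'\|_\infty\qquad\text{for all }\alpha'.$$
Let $s=\lceil e^{\beta_1}\rceil$ and $t=\lceil e^{\beta_2}\rceil$. Rounding moves each logarithm by at most $\ln2$, so the gap remains at least $3\|\alpha-\alpha'\|_\infty$.

There are at most $8r$ exponents at distance $r$ from $\alpha$, and $\sum_{r\ge1}8re^{-3r}<1$. So the monomial $\alpha$ determines the sign of $Q$ at all four points $(\pm s,\pm t)\in\Gamma$. The product of these four signs is positive, whereas the required pattern makes it negative. ∎

**The distribution.** The rows of the matrix are
$$p_j=p_2+(j-2)\Delta,\qquad\Delta=(-12,-4,4,12)/100.$$
They are distinct, so (1) holds. Use three blocks with half-sums $\zeta,s,t$, and let $m=\ell$. Define scores
$$F_1=0,\qquad F_2=(\ell+2)(2\zeta^2-1),\qquad F_3=-2s,\qquad F_4=1-2t.$$
If $\zeta\ne0$, class 2 wins by at least one. If $\zeta=0$ and $(s,t)\in\Gamma$, the four scores are distinct integers. The winner $z(s,t)$ then lies in $\{1,3,4\}$, and it equals 1 exactly when $s,t>0$.

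Let $k$ be the largest integer below $(\ln J)/20$. Gordan's theorem states that, for finitely many vectors, either some linear functional is positive on all of them or a nontrivial nonnegative combination of them vanishes. Lemma 5 excludes a polynomial $Q$ of degree at most $k$ with $(z-2)Q>0$ on $\Gamma$. Hence there is a nonzero $\omega\ge0$, supported on $\Gamma$, such that under uniform bits
$$\mathbb E\big[\omega(s,t)\,(z(s,t)-2)\,Q(s,t)\big]=0\qquad\text{whenever }\deg Q\le k.$$
Normalize $\max\omega=1$. The conditional mean, given $(s,t)$, of a product of at most $k$ bits is a polynomial of degree at most $k$ in $(s,t)$ (Minsky & Papert, 1969). So $\omega\cdot(z-2)$ has pure degree above $k$.

With $\psi$ from Lemma 4 on the first block, put
$$f=p_2-(1-\omega)\,\psi\,p_2+\mathbf 1[\zeta=0]\,\omega\,(z-2)\,\Delta.$$
Since $k\le\ell/4$, the function $f-p_2$ has pure degree above $k$.

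- For $\zeta\ne0$, $f$ is a multiple of $p_2$ with coefficient in $[1/3,5/3]$.
- For $\zeta=0$, $f=\omega\,p_{z(s,t)}$.

This is an instance of the construction in A.2 with $C_0=5/3$, and its classes agree with the scores above.

**Conclusion.** Class 2 has mass at least $1-\mathbb P[\zeta=0]\ge1/2$. The class of a point where $\omega=1$ has mass $\Omega(\ell^{-3/2})$. By (5), the scores have norm $O(\ell^4)$, and the dimension is also $O(\ell^4)$.

We may therefore take $\ell=\Theta(\gamma^{-1/4})$. This gives margin $\gamma$, dimension $O(1/\gamma)$ and masses $\Omega(\gamma^{3/8})$. Lemma 2 bounds the expected worst-group accuracy by $\frac12+O(\mathrm{cost}\cdot\ell^{-k})$. Since $\ell^k=(1/\gamma)^{\Omega(\log(1/\gamma))}$, the theorem follows. ∎
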